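# Rigorous Uncertainty Bounds for Learning-Based Control without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety guarantees in learning-based control commonly rest on frequentist error bounds for Gaussian Process Regression. These bounds need a kernel, a bound on the RKHS norm of the unknown dynamics, and exact state measurements, which are rarely available. We show that all three requirements can be dropped. We consider systems with Gaussian disturbances, Gaussian sensor noise, and a bounded, input-affine, otherwise arbitrary measurable nonlinearity. From one closed-loop trajectory of length $N$ with random excitation, we construct a convex uncertainty set that contains the true system with high probability. Each member predicts the closed loop under every output feedback controller with a total variation error of $N^{-1/2+o(1)}$ per time step, and a member can be found by linear programming. This rate is optimal, including the leading constant of the $o(1)$ term. In contrast, a tube around the nonlinearity shrinks at best logarithmically, even if a Matérn RKHS norm bound is known. The input–output guarantee persists when the noise covariances are known only up to constant factors.

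## 1 Introduction

A standard route to safe learning-based control is to learn the unknown dynamics by Gaussian Process Regression (GPR), enclose the ground truth in a tube around the posterior mean, and design a controller that is robust on this tube. Fiedler, Scherer, and Trimpe (2021) showed that rigorous tubes can be evaluated numerically and used in this way. Their aim was to obtain guarantees from assumptions that an engineer can justify.

Three obstacles remain. First, the tube needs a bound on the norm of the ground truth in a Reproducing Kernel Hilbert Space (RKHS). Deriving this bound from physical knowledge was left open, and it has since been identified as a central difficulty (Fiedler et al. 2024). Second, the kernel must essentially be correct, although friction and contact lead to dynamics that are not even continuous. Third, the regression inputs are states, and the bounds assume that these are measured exactly. As we will see, the third obstacle alone limits tubes to logarithmic accuracy.

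In this work we bound the error in the *closed-loop behavior* rather than the error in the nonlinearity. A controller that reads a noisy sensor cannot resolve the fine structure of the dynamics. We prove that everything it can resolve is learnable at an almost parametric rate, with no regularity in the state. The bound holds for all causal controllers simultaneously, so the controller may be designed from the same data. We also prove a matching lower bound and a version for unknown noise covariances. The price is an assumption on the noise, which must be Gaussian and nondegenerate, together with bounded dynamics and a sensor for the full state.

## 2 Background

### 2.1 Noisy Systems and Reproducing Kernel Hilbert Spaces

We consider
$$x_{t+1}=f(x_t,u_t)+w_t,\qquad y_t=x_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^d$ and inputs in a compact set $\mathcal U\subset\mathbb R^q$. Only $y_t$ and $u_t$ are observed. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are independent. Their covariances are positive definite and, until Section 3.2, known. After a linear change of coordinates,
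$$\Sigma_w=I,\qquad \Sigma_w+\Sigma_v=\operatorname{diag}(s_1^2,\dots,s_d^2),\qquad s_1\ge\dots\ge s_d>1. \tag{2}$$
In the original coordinates, $s_1^2$ is one plus the largest eigenvalue of $\Sigma_w^{-1}\Sigma_v$.

We assume only that $f$ is measurable, affine in $u$, and takes values in $\mathbb B=\{m:|m|\le L\}$ for a known $L>0$. For finitely many inputs, affinity is no restriction, since they can be encoded as unit vectors.

It is convenient to allow random dynamics. Let $\Theta$ be the set of affine maps $\mathcal U\to\mathbb B$. A *system* is a Markov kernel $g(d\theta\mid x)$ from $\mathbb R^d$ to $\Theta$, and it evolves by
$$\theta_t\sim g(\cdot\mid x_t),\qquad m_{t+1}=\theta_t(u_t),\qquad x_{t+1}=m_{t+1}+w_t .$$
We call $m_t$ the *drift*. The ground truth may be any system, and we continue to denote it by $f$.

Let $\varphi$ and $\varphi_v$ be the densities of $w_t$ and $v_t$. Let $h_\alpha$, $\alpha\in\mathbb N_0^d$, be the Hermite polynomials, normalized to form an orthonormal basis of $L^2(\varphi)$. Put
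$$e_\alpha(m)=m^\alpha/\sqrt{\alpha!},\qquad \tilde h_\alpha(y)=h_\alpha(y^{(1)}/s_1,\dots,y^{(d)}/s_d),\qquad s^\alpha=\textstyle\prod_i s_i^{\alpha_i}.$$
We use the classical identities
$$\mathbb E\,h_\alpha(m+w)=e_\alpha(m),\qquad \mathbb E\,\tilde h_\alpha(x+v)=s^{-\alpha}h_\alpha(x),\qquad \sum_{|\alpha|=k}e_\alpha(m)^2=\frac{|m|^{2k}}{k!}. \tag{3}$$
If $\psi\in L^2(\varphi)$ has Hermite coefficients $\hat\psi_\alpha$, they give
$$\mathbb E\,\psi(m+w)=\sum_\alpha\hat\psi_\alpha e_\alpha(m). \tag{4}$$
The $e_\alpha$ form an orthonormal basis of the RKHS of $\exp(m^\top m')$, which is the Squared Exponential kernel up to normalization (Bargmann 1961). Thus the disturbance maps every bounded function into a known RKHS, with norm at most $\|\psi\|_\infty$.

### 2.2 Bounds for Functions and Bounds for Closed Loops

The usual frequentist bound states that, with probability at least $1-\delta$, the graph of $f$ lies in a computable tube. This is an intermediate step, since the quantities of interest are costs and constraint violations in closed loop. We bound these directly.

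A *controller* $\pi$ is any measurable, possibly randomized rule that chooses $u_t$ from $(y_{1:t},u_{1:t-1})$. It is switched on at time 1, after the plant has reached steady state under a fixed input $u^\circ\in\mathcal U$. This steady state exists and is unique for every system (Section B.1). Let $P^\pi_{g,T}$ be the law of $(y_{1:T},u_{1:T},x_T)$ when $\pi$ controls $g$. It includes the unobserved state $x_T$.

We seek a data-dependent set $\mathcal C_N$ of systems and a small $\nu_N$ such that, with probability at least $1-\delta$,
$$f\in\mathcal C_N\quad\text{and}\quad d_{\rm TV}\big(P^\pi_{f,T},P^\pi_{g,T}\big)\le T\nu_N\quad\text{for all } g\in\mathcal C_N,\ \pi,\ T\ge1. \tag{5}$$
The probability refers to the training data, and $f$ is fixed.

### 2.3 Related Work

Frequentist tubes for GPR go back to Srinivas et al. (2010) and Chowdhury and Gopalan (2017). Fiedler, Scherer, and Trimpe (2021) gave a-posteriori and misspecified versions. Recent work treats further noise classes (Lahr et al. 2026; Teutsch et al. 2026) and shows that the log-determinant factor cannot be removed in general (Lattimore 2023; Hu and Simchi-Levi 2026). These results keep the RKHS assumption and exact inputs. Alternatives require a Lipschitz constant (Fiedler et al. 2024) or a prior on the hyperparameters (Capone, Lederer, and Hirche 2022).

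Finite-sample results for nonlinear systems typically assume exact states and a known model class (Kakade et al. 2020; Ziemann and Tu 2022). For noisy outputs, the linear case is well developed (Oymak and Ozay 2019). Nonparametric regression with Gaussian input errors has logarithmic rates (Fan and Truong 1993), and Proposition 5 is a dynamic version of this fact. Judging a model by its closed-loop behavior is the principle of identification for control (Gevers 2005).

Our construction uses ideas from hidden Markov models. The telescoping argument follows the spectral learning literature (Hsu, Kakade, and Zhang 2012). Past observations serve as instruments as in Hefny, Downey, and Gordon (2015), and known emission laws lead to convex programs as in Kontorovich, Nadler, and Weiss (2013). The guarantees in these works depend on nondegeneracy parameters such as smallest singular values. Off-policy evaluation under partial observation similarly assumes coverage conditions (Uehara et al. 2023; Zhang and Jiang 2024). For finite models, active exploration with resets can replace coverage (Liu et al. 2022; Golowich, Moitra, and Rohatgi 2022). Our main new step, Lemma 9, *proves* the required coverage for every system (1), from windows much shorter than the system's memory.

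Ren et al. (2022) exploited the kernel structure created by Gaussian disturbances, with exact states and a known function class. Almost parametric rates for Gaussian mixtures are classical (Ghosal and van der Vaart 2001). We take Hermite moment estimates and moment-matching lower bounds from that area (Cai and Low 2011; Wu and Yang 2020), and truncated means from Bubeck, Cesa-Bianchi, and Lugosi (2013). We are not aware of an earlier bound of the form (5) with an almost parametric rate for a nonparametric class of partially observed systems without such nondegeneracy or coverage assumptions.

## 3 Rigorous Closed-Loop Uncertainty Bounds

We first describe the uncertainty set. Let
$$K=\lceil(\log N)^{2/3}\rceil,\qquad M=\Big\lceil\frac{2\log N}{1-s_d^{-2}}\Big\rceil,\qquad D=\min\Big\{j:\sum_{k>j}\frac{L^{2k}}{k!}\le\frac1N\Big\}.$$
By Stirling's formula, $D=(1+o(1))\log N/\log\log N$.

**The experiment.** Choose $A\le(D+1)^q$ nodes $\mathcal U_0\subseteq\mathcal U$ and measurable functions $\ell_a$ with $|\ell_a|\le2^q$ such that
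$$Q(u)=\sum_{a\in\mathcal U_0}\ell_a(u)Q(a)\qquad(u\in\mathcal U)$$
for every polynomial $Q$ of degree at most $D$. Nodes that maximize a Vandermonde determinant have this property by Cramer's rule. For a box one can use tensor Chebyshev nodes.

Let $b_t$ be i.i.d., equal to each node with probability $\rho/A$ and to a symbol $*$ otherwise, where $\rho\in(0,1]$ is fixed. If $b_t\ne*$, we apply $u_t=b_t$. Otherwise $u_t$ is chosen by an arbitrary causal rule, such as an existing controller. We record one trajectory of length $N$, starting from an arbitrary drift $m_1\in\mathbb B$.

**The statistics.** Let $\mathcal I$ be the set of pairs $(\mathbf a,\boldsymbol\gamma)$, where $\mathbf a=(a_0,\dots,a_K)\in\mathcal U_0^{K+1}$ and $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_{K+1})$ is a list of multi-indices of total degree at most $M+D$. For $t\le n:=N-K-1$, put
$$Z_t(\mathbf a,\boldsymbol\gamma)=(A/\rho)^{K+1}\,\mathbf 1\{b_{t:t+K}=\mathbf a\}\prod_{j=0}^{K+1}\tilde h_{\gamma_j}(y_{t+j}).$$
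Define
$$S^2=(A/\rho)^{K+1}e^{2L\sqrt{(K+2)(M+D)}},\qquad \kappa=(K+2)\log\frac{2(K+2)|\mathcal I|}{\delta},\qquad \epsilon_0=3S\sqrt{\frac\kappa n}.$$
Let $\hat z(\mathbf a,\boldsymbol\gamma)$ be the average of the $Z_t(\mathbf a,\boldsymbol\gamma)$ after clipping each to $[-\tau,\tau]$, where $\tau=S\sqrt{n/\kappa}$.

**The set.** For a system $g$, let
$$F^g_{\beta,a}(x)=\int e_\beta(\theta(a))\,g(d\theta\mid x),\qquad c^g_\alpha(\gamma,\beta,a)=s^{-\gamma}\int h_\alpha h_\gamma F^g_{\beta,a}\,\varphi\,dx .$$
Write $\boldsymbol\gamma^-=(\gamma_0,\dots,\gamma_{K-1})$. For $|\boldsymbol\gamma^-|+|\gamma|\le M$ and $|\beta|\le D$, define the residual
$$\hat R_g(\mathbf a,\boldsymbol\gamma^-,\gamma,\beta)=s^\beta\hat z\big(\mathbf a,(\boldsymbol\gamma^-,\gamma,\beta)\big)-\sum_{|\alpha|\le D}c^g_\alpha(\gamma,\beta,a_K)\,s^\alpha\hat z\big(\mathbf a,(\boldsymbol\gamma^-,\alpha,0)\big).$$
Let $\mathcal C_N$ be the set of systems all of whose residuals have modulus at most $2\epsilon$, where
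$$\epsilon=3e^{L^2/2}(D+1)^{d/2}s_1^D\,\epsilon_0 .$$
The residuals are affine in $g$, so $\mathcal C_N$ is convex.

**Theorem 1.** *There are constants $C,N_0$, depending only on $d,q,L,s_1,s_d,\rho$, such that for every ground truth $f$, every experiment as above, $N\ge N_0$ and $\delta\in(0,1)$, statement (5) holds with probability at least $1-\delta$, where*
$$\nu_N=s_1^{D}\,e^{C(\log N)^{5/6}}\sqrt{\frac{\log(2/\delta)}{N}} .$$
*In particular, for fixed $\delta$,*
$$\nu_N=N^{-\frac12+\frac{\log s_1+o(1)}{\log\log N}} . \tag{6}$$

*Proof (Idea).* The residuals test whether $g$ predicts one transition correctly, given the preceding $K$ outputs and inputs. A controller can remember far more than $K$ steps, and it can create state distributions that differ from those in the experiment. We show that each observation in the window reduces the effect of this difference by a factor $N^{-1/K}$, while the statistical error is amplified only once. We then exchange $f$ for $g$ one time step at a time. The complete proof is in Section B.2. ∎

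The state dimension does not enter either explicit term of the exponent in (6).

### 3.1 Using the Nominal Bound

**Kernel Choice and RKHS Norm Bound.** Neither has to be supplied. By (4), the disturbance determines the kernel, and the amplitude bound $L$ determines all norms in the proof. If the state is measured exactly, one can add synthetic sensor noise. The guarantee then covers all controllers that use the perturbed measurement.

**Computational Complexity.** There are only $N^{o(1)}$ statistics and constraints, and a member of $\mathcal C_N$ can be computed efficiently.

**Proposition 2.** *Fix $d,\mathcal U,L,\Sigma_w,\Sigma_v,\rho$. For large $N$, there is a linear program with $N^{O(1)}$ variables and constraints whose feasible points are members of $\mathcal C_N$. It is feasible on the event on which Theorem 1 is proved.*

A given controller can then be assessed by simulating this model. We make no claim about the complexity of finding an optimal controller for it.

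**Size of the Constants.** The set $\mathcal C_N$ is explicit, so a design that is robust on all of $\mathcal C_N$ does not need $C$. The constants deteriorate quickly with $d$ and with the signal-to-noise ratio $L$. Theorem 1 settles the attainable rate, but we do not claim that it is numerically tight for moderate $N$.

### 3.2 Bounds under Model Misspecification

The remaining hyperparameters are the noise covariances. Suppose that the matrices in (2), now written $\bar\Sigma_w$ and $\bar\Sigma_v$, are only upper bounds. For a known $\lambda\in(0,1]$, call $(\Sigma_w,\Sigma_v)$ *admissible* if
$$\lambda\bar\Sigma_w\preceq\Sigma_w\preceq\bar\Sigma_w,\qquad\lambda\bar\Sigma_v\preceq\Sigma_v\preceq\bar\Sigma_v .$$
A *model* is a system together with admissible covariances.

We use the same statistics with three changes. In the definition of $D$, replace $L^2$ by $L^2/\lambda$. Take $M=\lceil2\log N/(\lambda(1-s_d^{-2}))\rceil$. Multiply $S^2$ by $\lambda^{-d(K+2)/2}$.

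For a model $g$ and a law $\mu$ on $\mathbb B$, let $z^g_\mu(\mathbf a,\boldsymbol\gamma)$ be the expectation of $\prod_j\tilde h_{\gamma_j}(y_j)$ when $m_0\sim\mu$ and the inputs are $\mathbf a$. Let $\mathcal C_N^\lambda$ consist of the models for which some $\mu$ satisfies $\max_{\mathcal I}|z^g_\mu-\hat z|\le\epsilon_0$.

**Theorem 3.** *Let the ground truth be any model, and let $N\ge N_0$. With probability at least $1-\delta$, it belongs to $\mathcal C_N^\lambda$, and for all $g\in\mathcal C_N^\lambda$, all controllers and all $T\ge1$, the laws of $(y_{1:T},u_{1:T})$ under $f$ and $g$ have total variation distance at most*
$$T\exp\Big(\frac{C\log N}{\sqrt{\log\log N}}\Big)\sqrt{\frac{\log(2/\delta)}N}.$$
*Here $C$ and $N_0$ also depend on $\lambda$.*

*Proof (Idea).* The hidden states of the two models are no longer comparable. We therefore pass from $f$ to $g$ by deconvolving a true output with the noise law of $g$. See Section B.4. ∎

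Thus the hyperparameters may be inferred from the same data by any method. If the fitted model passes the moment test, its input–output predictions have error $N^{-1/2+o(1)}$ per step, whether or not its covariances are correct. This statement does not cover the hidden state, and we do not claim that $\mathcal C_N^\lambda$ is convex.

## 4 Conservatism and an Example

### 4.1 Limits of Frequentist Uncertainty Bounds

The rate (6) cannot be improved, even for a single steady-state cost with known covariances.

**Theorem 4.** *For each large $N$, there is a function $c_N:\mathbb R^d\to[0,1]$ with the following property. For every causal experiment of length $N$ and every estimator of the steady-state mean of $c_N(x)$, there is a deterministic $f$ with $|f|\le L$ for which the error is at least*
$$N^{-\frac12+\frac{\log s_1-o(1)}{\log\log N}}$$
*with probability at least $1/3$.*

*Proof (Idea).* Rapidly oscillating nonlinearities imitate two random drifts with many equal moments. The first unequal moment, of order $k$, is about $s_1^k$ times more visible in the state than in the output. See Section B.5. ∎

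The next result shows that no tube has comparable accuracy.

**Proposition 5.** *Consider a Matérn kernel whose RKHS is the Sobolev space of order $r>d/2$, and let $B>0$. For large $N$, there are input-independent $f_+,f_-$, bounded by $L$ and with components of RKHS norm at most $B$, such that*
$$|f_+(0)-f_-(0)|\ge c(\log N)^{-r},$$
*while the laws of the data are within $C/N$ in total variation. The constants $c,C>0$ do not depend on $N$.*

A tube with coverage $1-\delta$ on this class therefore contains both $f_+(0)$ and $f_-(0)$ with probability at least $1-2\delta-C/N$ under either ground truth. The proof is in Section B.6.

### 4.2 Control Example

We adapt the mass-spring-damper example of Fiedler, Scherer, and Trimpe (2021), adding noise and a saturation:
$$x^+=\begin{bmatrix}0.995&0.095\\-0.095&0.900\end{bmatrix}\operatorname{sat}(x)+\begin{bmatrix}0.048\\0.95\end{bmatrix}u-\begin{bmatrix}0\\ r(x^{(2)})\end{bmatrix}+w,\qquad y=x+v .$$
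Here $\operatorname{sat}$ is the projection onto $\mathbb X=[-10,10]^2$ and $\mathcal U=[-3,3]$. The friction $r$ is any measurable function with $|r|\le7$. Discontinuous Coulomb and Stribeck laws are allowed, whereas the earlier example needed a synthetic function from a known RKHS.

Fix a horizon $T$, a stage cost with values in $[0,1]$, and a risk level $p_0$. Take any $\hat g\in\mathcal C_N$. Suppose that $\hat\pi$ minimizes the expected average cost under $\hat g$, subject to $\mathbb P_{\hat g}(x_t\notin\mathbb X)\le p_0-T\nu_N$ for $t\le T$.

On the event (5), the true closed loop satisfies $\mathbb P_f(x_t\notin\mathbb X)\le p_0$. Every controller that meets the true constraints at level $p_0-2T\nu_N$ is feasible for the design problem. Hence the true average cost of $\hat\pi$ exceeds that of any such controller by at most $2T\nu_N$.

## 5 Conclusion

For bounded systems with Gaussian disturbances and sensor noise, rigorous closed-loop guarantees need no kernel, norm bound or smoothness in the state. They are available for all controllers from one trajectory, and we determined their optimal rate. Natural next steps are unbounded dynamics, sensors for only part of the state, and a-posteriori versions with smaller constants.

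# Supplementary Material

## A An Overview of the Argument

The data determine the law of short windows. These windows start from the empirical distribution $\mu$ of the hidden drifts, which is unknown (Lemmas 6 and 7). A new controller starts its windows from other distributions.

The system forgets its starting point, but in general only geometrically. Waiting for this requires windows of length proportional to $\log N$, and enumerating their input sequences loses a power of $N$.

Lemma 8 gives a faster mechanism. By reweighting one noisy output, we can imitate any other starting drift up to an error $\eta$ of our choice. The unmatched part passes through the dynamics and is smoothed by the next disturbance, so the reweighting can be applied to it again. After $K$ steps the error is $\eta^K$, and the costs of reweighting form a geometric series. This is Lemma 9.

## B Theory

### B.1 Preliminaries

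We work in the setting of Section 3.2, of which the nominal setting is the case $\lambda=1$. Constants $C,c>0$ depend only on $d,q,L,s_1,s_d,\rho,\lambda$, and $N$ is large. The symbol $\|\cdot\|$ denotes the $L^1$ norm or the variation norm of a signed measure.

Write $a\lesssim b$ if $a\le e^{C(\log N)^{5/6}}b$. Put $\Lambda=2^qA$ and $\epsilon_*=\sqrt{\log(2/\delta)/N}$. Since $|\mathcal I|\le A^{K+1}(M+D+1)^{d(K+2)}$, we have
$$S,\ |\mathcal I|,\ \Lambda^K,\ C^K\lesssim1,\qquad \epsilon_0\lesssim\epsilon_* .$$

The *own coordinates* of a model are those in which its covariances have the form (2). There its drifts have norm at most $L/\sqrt\lambda$, and its numbers $s_i$ lie in a fixed compact subset of $(1,\infty)$.

In one dimension,
$$h_k(x+z)=\sum_{j\le k}\binom kj^{1/2}\frac{x^j}{\sqrt{j!}}\,h_{k-j}(z),$$
and the absolute values of these coefficients sum to at most $e^{\sqrt k|x|}$. Using $|h_j(0)|\le1$, orthonormality, and products over coordinates, we obtain for standard normal $Z$
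$$|h_\alpha(x)|\le e^{\sqrt{|\alpha|}\,|x|},\qquad \mathbb E\,h_\alpha(x+Z)^2\le e^{2\sqrt{|\alpha|}\,|x|}. \tag{7}$$

In own coordinates, (3), (4) and the choice of $D$ give, for every possible drift $m$,
$$\Big|\mathbb E\,\psi(m+w)-\sum_{|\alpha|\le D}\hat\psi_\alpha e_\alpha(m)\Big|\le N^{-1/2}\|\psi\|_{L^2(\varphi)}. \tag{8}$$
For $|\alpha|\le D$, the function $u\mapsto e_\alpha(\theta(u))$ is a polynomial of degree at most $D$. Apply (8) to all $\psi$ with $|\psi|\le1$. It follows that the transition density $P$ of every model satisfies
$$\Big\|P(\cdot\mid x,u)-\sum_a\ell_a(u)P(\cdot\mid x,a)\Big\|\le2\Lambda N^{-1/2}. \tag{9}$$

Any two transition laws of a model are mixtures of Gaussians with a common covariance and bounded means. Their total variation distance is therefore at most $1-c$. Under the input $u^\circ$, each step thus contracts signed measures of mass zero by the factor $1-c$. The steady state exists and is unique, and $T_0=\lceil C\log N\rceil$ steps contract by $N^{-2}$.

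By convexity of total variation, it suffices to treat deterministic controllers.

**Lemma 6.** *Let $\mu=\frac1n\sum_{t\le n}\delta_{m_t}$. With probability at least $1-\delta$, $\max_{\mathcal I}|\hat z-z^f_\mu|\le\epsilon_0$.*

*Proof.* Let $\mathcal F_t$ contain everything generated before the disturbance is added to $m_t$. The variables $b_{t:t+K}$ are independent of $\mathcal F_t$ and of the plant's noise. On the event $b_{t:t+K}=\mathbf a$, the plant runs in open loop. Hence $\mathbb E[Z_t\mid\mathcal F_t]=z^f_{\delta_{m_t}}(\mathbf a,\boldsymbol\gamma)$, and the average of these expectations is $z^f_\mu(\mathbf a,\boldsymbol\gamma)$.

The density of $\mathcal N(m,\Sigma_w+\Sigma_v)$ is at most $\lambda^{-d/2}$ times that of $\mathcal N(m,\bar\Sigma_w+\bar\Sigma_v)$. Condition successively on the drifts, and use (7) together with $\sum_j\sqrt{|\gamma_j|}\le\sqrt{(K+2)(M+D)}$. This gives $\mathbb E[Z_t^2\mid\mathcal F_t]\le S^2$. Since $(|Z|-\tau)_+\le Z^2/(4\tau)$, clipping changes each conditional mean by at most $S^2/(4\tau)$.

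Let $X_t$ be the clipped variable minus its conditional mean. It is $\mathcal F_{t+K+2}$-measurable and bounded by $2\tau$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives
$$\mathbb E[e^{\pm X_t/(2\tau)}\mid\mathcal F_t]\le e^{S^2/(4\tau^2)}.$$
Consider a residue class of $t$ modulo $K+2$ with $n'$ elements. By Markov's inequality, its sum satisfies
$$\Big|\sum X_t\Big|\le\frac{n'S^2}{2\tau}+\frac{2\tau\kappa}{K+2},$$
except with probability $2e^{-\kappa/(K+2)}$. A union bound over the classes and over $\mathcal I$ has total failure probability $\delta$. Summing over classes, dividing by $n$ and adding the clipping bias gives $(\frac12+2+\frac14)S\sqrt{\kappa/n}\le\epsilon_0$. ∎

All remaining arguments for the upper bounds are deterministic on this event, with $\mu$ fixed at its realized value. We write $\tilde h_{\boldsymbol\gamma}=\prod_j\tilde h_{\gamma_j}(y_j)$.

**Lemma 7.** *Run any model in open loop from a random drift $m_0\in\mathbb B$. Let $k\le K+1$, let $W$ be a bounded function of $x_{0:k}$, and let $p$ be the density of the signed measure $\mathbb E[W\,\mathbf 1\{y_{0:k}\in\cdot\}]$. Then*
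$$\|p\|^2\le\sum_{\boldsymbol\gamma}\Big(\int\tilde h_{\boldsymbol\gamma}\,p\Big)^2,\qquad \sum_{|\boldsymbol\gamma|>M}\Big(\int\tilde h_{\boldsymbol\gamma}\,p\Big)^2\le C^KN^{-2}\|W\|_\infty^2 .$$
*The first inequality also holds for differences of such densities.*

*Proof.* Let $\bar\Sigma=\operatorname{diag}(s_i^2)$ and $\Gamma=\bar\Sigma-\Sigma_v\succeq\Sigma_w$. Under a reference law $\mathbb Q$, let the $x_j$ be i.i.d. $\mathcal N(0,\Gamma)$ and $y_j=x_j+v_j$. Then the $y_j$ are i.i.d. $\mathcal N(0,\bar\Sigma)$, and the $\tilde h_{\boldsymbol\gamma}$ form an orthonormal basis of the square-integrable functions of $y_{0:k}$.

Let $\mathcal L$ be the likelihood ratio of the model's law of $x_{0:k}$ with respect to $\mathbb Q$. Each of its conditional factors is a mixture of ratios $d\mathcal N(m,\Sigma_w)/d\mathcal N(0,\Gamma)$, which have uniformly bounded $L^2$ norms. Integrating from the last variable to the first gives $\mathbb E_{\mathbb Q}\mathcal L^2\le C^K$.

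The density of $p$ relative to the reference law of the outputs is $\mathbb E_{\mathbb Q}[W\mathcal L\mid y_{0:k}]$, which lies in $L^2$. Cauchy–Schwarz and Parseval's identity give the first inequality, also for differences.

The second sum is the squared $L^2$ distance of this conditional expectation from the polynomials of degree at most $M$. It is therefore unchanged by a linear change of coordinates. Choose coordinates in which $\Gamma=I$ and $\bar\Sigma=\operatorname{diag}(s_i'^2)$. By (3), the $\boldsymbol\gamma$-th coefficient of the conditional expectation is $\prod_j(s')^{-\gamma_j}$ times the corresponding Hermite coefficient of $W\mathcal L$. The numbers $(s_i')^{-2}$ are the eigenvalues of $\bar\Sigma^{-1}\Gamma$, so they are at most $1-\lambda(1-s_d^{-2})$. The $M$-th power of this number is at most $N^{-2}$, and Parseval's identity finishes the proof. ∎

For a jointly measurable family $B(x)$ of $L^1$ functions, put $\|B\|_\infty=\sup_x\|B(x)\|$.

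**Lemma 8.** *Work in the own coordinates of a model. For a law $\mu'$ of drifts, put*
$$I(\mu')=\int\Big\|\int(\mu'*\varphi)(x)\,\varphi_v(y-x)\,B(x)\,dx\Big\|\,dy .$$
*Then, for every drift $m$, every $\mu'$ and every $\eta\in(0,1/2]$,*
$$I(\delta_m)\le e^{C\log^2(1/\eta)}\,I(\mu')+\eta\|B\|_\infty .$$

*Proof.* Here $L$ denotes the drift bound in own coordinates. Put $p=\mu'*\varphi$ and $\Phi(\omega)=\int e^{i\omega^\top x}p(x)B(x)\,dx$. Multiplying the inner integral of $I(\mu')$ by $e^{i\omega^\top y}$ and integrating over $y$ gives $e^{-\omega^\top\Sigma_v\omega/2}\Phi(\omega)$. Hence
$$\|\Phi(\omega)\|\le\min\big\{e^{C|\omega|^2}I(\mu'),\ \|B\|_\infty\big\}. \tag{10}$$

The ratio $R(x)=\varphi(x-m)/p(x)$ satisfies
$$\frac1{R(x)}=\int\exp\Big((m'-m)^\top x-\frac{|m'|^2-|m|^2}2\Big)\,\mu'(dm').$$
Replace $x$ by $x+i\sigma$ with $|\sigma|\le1/(2L)$. The phase of the integrand then lies in $[-1,1]$, so the real part of the integral is at least $\cos(1)/R(x)$. Thus $R$ is holomorphic near this tube, and
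$$|R(x+i\sigma)|\le2R(x)\le Ce^{2L|x|}.$$
Also $|\varphi_v(y-x-i\sigma)|\le C\varphi_v(y-x)$. Let $\chi_y(x)=R(x)\varphi_v(y-x)$. Shifting the contour in its Fourier transform by $\sigma=-\omega/(2L|\omega|)$ gives
$$|\hat\chi_y(\omega)|\le Ce^{2L|y|}e^{-|\omega|/(2L)}.$$

By Fourier inversion,
$$\int\varphi(x-m)\varphi_v(y-x)B(x)\,dx=\int\chi_y\,p\,B\,dx=(2\pi)^{-d}\int\hat\chi_y(\omega)\Phi(\omega)\,d\omega .$$
Split the last integral at $|\omega|=\Omega$ and use (10). Its norm is at most
$$Ce^{2L|y|}\big(e^{C\Omega^2}I(\mu')+e^{-\Omega/(4L)}\|B\|_\infty\big).$$
We integrate this bound over $|y|\le Y$. The region $|y|>Y$ contributes at most $\mathbb P(|m+w+v|>Y)\|B\|_\infty\le Ce^{-Y}\|B\|_\infty$ to $I(\delta_m)$. Therefore
$$I(\delta_m)\le Ce^{3LY+C\Omega^2}I(\mu')+C\big(e^{3LY-\Omega/(4L)}+e^{-Y}\big)\|B\|_\infty .$$
Choose first $Y$ and then $\Omega$ as sufficiently large constant multiples of $\log(1/\eta)$. ∎

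Now let $\Delta(x)$ be a bounded family of $L^1$ functions. For the ground truth, an initial law $\mu'$ and a feedback law $u_j=\pi_j(y_{0:j})$, define
$$p^\pi_{\mu'}[\Delta](y_{0:K-1},\cdot)=\int(\mu'*\varphi)(x_0)\prod_{j=0}^{K-1}\varphi_v(y_j-x_j)P(x_{j+1}\mid x_j,u_j)\;\Delta(x_K)\,dx_{0:K}.$$
Its norm is $\mathbb E\,\|\mathbb E[\Delta(x_K)\mid y_{0:K-1}]\|$. We write $p^{\mathbf a}_{\mu'}$ for fixed inputs $\mathbf a$, and use the subscript $m$ for $\mu'=\delta_m$.

**Lemma 9.** *For every law $\mu$ on $\mathbb B$, every $m\in\mathbb B$ and every feedback law $\pi$,*
$$\|p^\pi_m[\Delta]\|\lesssim\max_{\mathbf a\in\mathcal U_0^K}\|p^{\mathbf a}_\mu[\Delta]\|+N^{-1/2}\|\Delta\|_\infty .$$

*Proof.* First fix $\mathbf a$. Let $p_{j,\mu'}$ be the same expression for the shortened window $j,\dots,K$, started from $m_j\sim\mu'$. Put $\xi_j=\sup_{m\in\mathbb B}\|p_{j,m}\|$, so that $\xi_K\le\|\Delta\|_\infty$. For $j<K$,
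$$p_{j,\mu'}(y_j,\cdot)=\int(\mu'*\varphi)(x)\varphi_v(y_j-x)B_j(x)\,dx,\qquad B_j(x)=\int p_{j+1,\theta(a_j)}\,f(d\theta\mid x),$$
and $\|B_j\|_\infty\le\xi_{j+1}$.

Let $\mu_j$ be the law of $m_j$ when $m_0\sim\mu$. Then $p_{j,\mu_j}$ is obtained from $p^{\mathbf a}_\mu[\Delta]$ by integrating out $y_{0:j-1}$, so its norm is no larger. Lemma 8 with $\mu'=\mu_j$ and $\eta=N^{-1/K}$ gives
$$\xi_j\le e^{C(\log N)^{2/3}}\|p^{\mathbf a}_\mu[\Delta]\|+\eta\,\xi_{j+1}.$$
Since $\eta\le1/2$ and $\eta^K=1/N$, iteration yields
$$\sup_m\|p^{\mathbf a}_m[\Delta]\|\le2e^{C(\log N)^{2/3}}\|p^{\mathbf a}_\mu[\Delta]\|+N^{-1}\|\Delta\|_\infty . \tag{11}$$

For a feedback law, replace each factor $P(\cdot\mid x_j,u_j)$ by $\sum_a\ell_a(u_j)P(\cdot\mid x_j,a)$, which has norm at most $\Lambda$. Do this one factor at a time, and bound each change by integrating in reverse chronological order, which causality permits. By (9), the total change is at most $2K\Lambda^KN^{-1/2}\|\Delta\|_\infty$. The resulting function is
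$$\sum_{\mathbf a\in\mathcal U_0^K}\ \prod_{j<K}\ell_{a_j}(\pi_j(y_{0:j}))\;p^{\mathbf a}_m[\Delta].$$
Its norm is at most $\Lambda^K\max_{\mathbf a}\|p^{\mathbf a}_m[\Delta]\|$, and (11) completes the proof. ∎

### B.2 Proof of Theorem 1

Let $\lambda=1$, and work on the event of Lemma 6.

*Step 1: The residuals.* Fix a system $g$ and put $W_{\beta,a}=F^f_{\beta,a}-F^g_{\beta,a}$. By (3), $|F^g_{\beta,a}|\le e^{L^2/2}$. In this step, expectations refer to the true system with $m_0\sim\mu$ and inputs $\mathbf a$.

The function $\psi^g=s^{-\gamma}h_\gamma F^g_{\beta,a_K}$ has Hermite coefficients $c^g_\alpha$ and $L^2(\varphi)$ norm at most $e^{L^2/2}$. Given $x_K$, the variables $y_K$ and $y_{K+1}$ are independent of each other and of the past. Hence (3) gives
$$s^\beta z^f_\mu\big(\mathbf a,(\boldsymbol\gamma^-,\gamma,\beta)\big)=\mathbb E[\tilde h_{\boldsymbol\gamma^-}\psi^f(x_K)],\qquad s^\alpha z^f_\mu\big(\mathbf a,(\boldsymbol\gamma^-,\alpha,0)\big)=\mathbb E[\tilde h_{\boldsymbol\gamma^-}e_\alpha(m_K)].$$
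We compare $\hat R_g$ with
$$R_g=\mathbb E\big[\tilde h_{\boldsymbol\gamma^-}(\psi^f-\psi^g)(x_K)\big]=\mathbb E\big[\tilde h_{\boldsymbol\gamma^-}\tilde h_\gamma(y_K)W_{\beta,a_K}(x_K)\big].$$
Lemma 6, Cauchy–Schwarz for the $c^g_\alpha$, the truncation bound (8) and $\mathbb E|\tilde h_{\boldsymbol\gamma^-}|\le S$ give
$$|\hat R_g-R_g|\le s_1^D\epsilon_0+(D+1)^{d/2}e^{L^2/2}s_1^D\epsilon_0+Se^{L^2/2}N^{-1/2}\le\epsilon .$$
This holds for all $g$ at once. Since $R_f=0$, we get $|\hat R_f|\le\epsilon$, so $f\in\mathcal C_N$. Every $g\in\mathcal C_N$ satisfies $|R_g|\le3\epsilon$.

*Step 2: Arbitrary feedback.* Fix $g\in\mathcal C_N$, and let $\Delta_{\beta,a}(x)=W_{\beta,a}(x)\varphi_v(\cdot-x)$ for $|\beta|\le D$. The numbers $R_g$ are exactly the Hermite moments of degree at most $M$ of $p_\mu^{a_{0:K-1}}[\Delta_{\beta,a_K}]$. By Lemma 7, this density has norm at most $3\epsilon\sqrt{|\mathcal I|}+C^K/N$. Lemma 9 then yields
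$$\sup_{m,\pi}\|p^\pi_m[\Delta_{\beta,a}]\|\lesssim s_1^D\epsilon_* . \tag{12}$$

*Step 3: Exchanging one transition.* Fix a controller and $T$, and extend the controller by $u_t=u^\circ$ for $t\le0$. Consider the process that starts in the steady state of $f$, uses $f$ for the transitions $x_t\to x_{t+1}$ with $t<k$, and uses $g$ for those with $t\ge k$. Let $Q_k$ be its law of $(y_{1:T},u_{1:T},x_T)$. Then
$$Q_T=P^\pi_{f,T},\qquad\|Q_{-T_0}-P^\pi_{g,T}\|\le2N^{-2}.$$

Let $k<T$. Both $Q_{k+1}$ and $Q_k$ arise by applying the same Markov kernel to a law of $(y_{\le k},x_{k+1})$. The two processes differ only in transition $k$. Condition on their common past up to the drift $m_{k-K}=m$, and renumber the times $k-K,\dots,k$ as $0,\dots,K$. The controller becomes a feedback law $\pi$ on this window.

For a test function $\psi(y_{0:K},x_{K+1})$ bounded by 1, the difference of the two expectations is
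$$\mathbb E\int\!\!\int\psi\big(y_{0:K},\theta(u_K)+w\big)\varphi(w)\,dw\;(f-g)(d\theta\mid x_K),$$
where $\mathbb E$ refers to the true closed loop. Apply (8) in the last argument of $\psi$, and use $e_\beta(\theta(u))=\sum_a\ell_a(u)e_\beta(\theta(a))$. Up to an error $2N^{-1/2}$, the difference equals
$$\sum_{|\beta|\le D}\ \sum_{a\in\mathcal U_0}\mathbb E\big[\hat\psi_\beta(y_{0:K})\,\ell_a(u_K)\,W_{\beta,a}(x_K)\big].$$
The factor $\hat\psi_\beta\,\ell_a(u_K)$ is a function of $y_{0:K}$ bounded by $2^q$. Each term is therefore at most $2^q\|p^\pi_m[\Delta_{\beta,a}]\|$ in modulus. By (12), $\|Q_{k+1}-Q_k\|\lesssim s_1^D\epsilon_*$.

Summing over $-T_0\le k<T$ and using $T+T_0\lesssim T$ proves (5). Formula (6) follows from the asymptotics of $D$. ∎

### B.3 Proof of Proposition 2

Partition the cube $[-R,R]^d$, with $R=C_1\sqrt{\log N}$, into cubes of side about $N^{-C_2}$, and treat its complement as one further cell. In the supremum norm on $\mathcal U$, the set $\Theta$ is a ball in a space of dimension at most $d(q+1)$. It therefore has an $N^{-2}$-net of polynomial size.

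Consider the systems that are constant on each cell and supported on this net. They are described by polynomially many probabilities, and membership in $\mathcal C_N$ is a family of linear inequalities in them. The coefficients involve only Gaussian integrals of polynomials over cubes.

For feasibility, obtain $g$ from $f$ by rounding $\theta$ to the net and then averaging over each cell with weight $\varphi$. The gradient of $e_\beta$ on $\mathbb B$ is bounded by $\sqrt De^{L^2/2}$, so rounding changes each $c_\alpha$ by $O(\sqrt DN^{-2})$.

Averaging changes $c_\alpha$ by at most $e^{L^2/2}$ times the $L^1(\varphi)$ distance between $h_\alpha h_\gamma$ and its cell averages. By (7) and $h_k'=\sqrt k\,h_{k-1}$, this product and its gradient are bounded by $2\sqrt{M+D}\,e^{2\sqrt{M+D}|x|}$. Since $M+D=O(\log N)$, a large $C_1$ makes the outer cell contribute at most $N^{-2}$. On the cube the gradient is $N^{O(1)}$, so a large $C_2$ does the same for the remaining cells.

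Finally, $|\hat z|\le S\sqrt N$ gives
$$|\hat R_g-\hat R_f|\le C(D+1)^{d+1}s_1^DSN^{-3/2}\le\epsilon .$$
Since $|\hat R_f|\le\epsilon$, we conclude that $g\in\mathcal C_N$. ∎

### B.4 Proof of Theorem 3

On the event of Lemma 6, $f\in\mathcal C_N^\lambda$. Fix $g\in\mathcal C_N^\lambda$, with its initial law $\mu'$. By Lemma 7 with $W=1$, for every $\mathbf a\in\mathcal U_0^{K+1}$, the densities of $y_{0:K+1}$ under $(f,\mu)$ and $(g,\mu')$ differ in norm by at most
$$2\epsilon_0\sqrt{|\mathcal I|}+C^K/N\lesssim\epsilon_* . \tag{13}$$

*Step 1: Deconvolution.* Use the own coordinates of $g$, and in this step define $s_i$ and $\tilde h_\alpha$ from the covariances of $g$. Choose $Y=C\sqrt{\log N}$ so that $\mathbb P(|y|>Y)\le N^{-4}$ for every model and every drift. Define
$$(\mathcal Dp)(x)=\varphi(x)\sum_{|\alpha|\le D}h_\alpha(x)\,s^\alpha\int_{|y|\le Y}\tilde h_\alpha(y)p(y)\,dy .$$
Then $\int\mathcal Dp=\int_{|y|\le Y}p$. By (7), the operator norm of $\mathcal D$ on $L^1$ is at most
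$$G:=(D+1)^dC^De^{\sqrt DY}\le\exp\big(C\log N/\sqrt{\log\log N}\big).$$
Let $o_m$ be the output density of $g$ given the drift $m$. Without the cutoff at $Y$, the coefficients in $\mathcal Do_m$ would be $e_\alpha(m)$ by (3). Thus (8), (7) and Cauchy–Schwarz give
$$\|\mathcal Do_m-\varphi(\cdot-m)\|\le N^{-1/2}+C^DN^{-2}\le2N^{-1/2}. \tag{14}$$

*Step 2: A relation shared by both models.* Let the input $u$ be a function of the current output $y$. Let $\mathcal T^u$ map a density of $x$ to the joint density of $(y,x')$ after one step of $g$. It is an $L^1$ contraction. For a density $p(y,y')$ of two consecutive outputs, put
$$\mathcal E^up=(\mathrm{Id}\otimes\mathcal D)p-\mathcal T^u\mathcal D\Big(\int p\,dy'\Big).$$
This operator has norm at most $2G$.

Suppose that $p$ is generated by $g$ from a drift $m$ with constant input $a$. By (14), both terms are within $2N^{-1/2}$ of $\mathcal T^a\varphi(\cdot-m)$, so $\|\mathcal E^ap\|\le4N^{-1/2}$. Applying $\mathcal E^{a_K}$ to the last two outputs of the window density of $g$ therefore gives a function of norm at most $4N^{-1/2}$.

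Let $O^u_x$ be the *true* density of two consecutive outputs from the state $x$, and put $\Delta_a(x)=\mathcal E^aO^a_x$. Applying $\mathcal E^{a_K}$ to the true window density gives $p_\mu^{a_{0:K-1}}[\Delta_{a_K}]$. By (13), its norm is $\lesssim G\epsilon_*$. Since $\|\Delta_a\|_\infty\le2G$, Lemma 9 yields
$$\sup_{m,\pi}\|p^\pi_m[\Delta_a]\|\lesssim G\epsilon_* . \tag{15}$$
Moreover, applying (9) for $f$ in the first term of $\mathcal E^u$, and for $g$ in the second, shows that
$$\Big\|\mathcal E^uO^u_x-\sum_a\ell_a(u(y))\Delta_a(x)\Big\|\le4\Lambda GN^{-1/2}. \tag{16}$$

*Step 3: Telescoping.* Fix a controller. Take the true law of $(y_{<k},y_k)$, apply $\mathcal D$ to the variable $y_k$, and regard the resulting variable as $x_k$. Then continue with $g$, which emits a new $y_k$. Let $Q_k$ be the resulting signed measure for $(y_{1:T},u_{1:T})$.

The formula for $\int\mathcal Dp$ shows that $Q_{T+1}$ is within $N^{-4}$ of the true law. For $k=-T_0$, the model starts from a signed measure of norm at most $G$, whose mass is within $N^{-4}$ of one. Hence $Q_{-T_0}$ is within $(G+2)N^{-2}$ of the law under $g$.

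The difference $Q_{k+1}-Q_k$ is the image under a Markov kernel of a signed measure for $(y_{<k},y_k,x_{k+1})$. Given $y_{<k}$, this measure has density $\mathbb E[\mathcal E^uO^u_{x_k}\mid y_{<k}]$, where $u=\pi_k(y_{<k},\cdot)$. Use (16), and condition additionally on the past up to $m_{k-K}$, which can only increase the expected norm. This gives
$$\|Q_{k+1}-Q_k\|\le2^q\sum_a\sup_{m,\pi}\|p^\pi_m[\Delta_a]\|+4\Lambda GN^{-1/2}\lesssim G\epsilon_*$$
by (15). Summing over $-T_0\le k\le T$ proves the theorem. ∎

### B.5 Proof of Theorem 4

All systems below ignore the input, start the experiment from $m_1=0$, and have drifts on the first coordinate axis. The other coordinates carry no information, so we take $d=1$ and write $s=s_1$.

*Two random drifts.* For $k\ge2$, let $z_j=(j-k/2)L/k$, $0\le j\le k$. Let $\mu_+$ give mass $2^{1-k}\binom kj$ to $z_j$ for even $j$, and let $\mu_-$ do so for odd $j$. Both are probability measures with mean zero. Put $a_k=(L/(2\sqrt{ek}))^k$.

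At frequency $\sqrt k$, the characteristic functions of $\mu_\pm*\varphi$ differ in modulus by
$$2e^{-k/2}\big|\sin\big(L/(2\sqrt k)\big)\big|^k\ge ca_k$$
for large $k$. For a suitable phase $\vartheta$, the means of $c_N(x)=\frac12(1+\cos(\sqrt kx+\vartheta))$ thus differ by at least $ca_k/2$.

*Distance between the outputs.* Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density and $p_\pm=\mu_\pm*\varphi_s$. Jensen's inequality gives $p_-\ge e^{-L^2/8}\varphi_s$. By the integral formula for a $k$-th difference,
$$|p_+(y)-p_-(y)|=2\big(L/(2k)\big)^k\,\big|\mathbb E\,\varphi_s^{(k)}(y-U)\big|$$
for a random variable with $|U|\le L/2$. For fixed $U$ and standard normal $Z$, completing the square and using (7) gives
$$\int\frac{\varphi_s^{(k)}(y-U)^2}{\varphi_s(y)}\,dy=s^{-2k}k!\,e^{U^2/s^2}\,\mathbb E\,h_k(U/s+Z)^2\le Cs^{-2k}k!\,e^{L\sqrt k}.$$
Minkowski's inequality and Stirling's formula now yield
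$$\sqrt{\chi^2(p_+,p_-)}\le\zeta_k:=s^{-k}a_ke^{C\sqrt k}.$$

Let $k\ge2$ be minimal with $\zeta_k\le1/(4\sqrt N)$. We have $\log\zeta_k=-\frac k2\log k+O(k)$ and $\zeta_k/\zeta_{k-1}\ge c/\sqrt k$. Therefore
$$k=(1+o(1))\frac{\log N}{\log\log N},\qquad a_k\ge N^{-1/2}s^ke^{-O(\sqrt k)}.$$
With i.i.d. drifts from $\mu_\pm$, the two data laws have Kullback–Leibler divergence at most $1/16$. By Pinsker's inequality, their total variation distance is below $0.18$.

*Deterministic dynamics.* Choose step functions $\phi_\pm$ on $[0,1)$ that map the uniform law to $\mu_\pm$. Put $f_\pm(x)=\phi_\pm(\{jx\})$, where $\{\cdot\}$ is the fractional part.

Given $(m_{1:t},y_{1:t})$, the state $x_t$ is Gaussian with variance $1-s^{-2}>0$. As $j\to\infty$, the conditional law of $\{jx_t\}$ therefore tends to the uniform law in total variation, uniformly in the conditional mean. For fixed $N$, both the data laws and the steady-state laws converge in total variation to those with i.i.d. drifts.

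For large $j$, the data laws are thus within $0.2$ of each other, while the steady-state costs differ by at least $ca_k/4$. Any estimator then has error at least $ca_k/8$ with probability at least $0.4$ under one of $f_\pm$. ∎

### B.6 Proof of Proposition 5

Let $\omega=2\log N$. Let $f_\pm$ have first component
$$\pm\phi(x),\qquad\phi(x)=c\,\omega^{-r}e^{-|x|^2/2}\cos(\omega x^{(1)}),$$
and let all other components vanish. The Fourier transform of $\phi$ consists of two Gaussians centered at distance $\omega$ from the origin. For small $c$, the RKHS norm of $\phi$ is therefore at most $B$, and $|\phi|\le\min\{1,L\}$. The separation at zero is $2c\omega^{-r}$.

Given the drifts and outputs up to time $t$, the coordinates of $x_t$ are independent Gaussians, and the first has variance $\sigma^2=1-s_1^{-2}$. For odd $k$, the function $\cos^k(\omega x^{(1)})$ is an average of exponentials $e^{ij\omega x^{(1)}}$ with odd $j$. Multiplying the conditional density by $e^{-k|x|^2/2}$ gives a Gaussian of mass at most one, whose first coordinate has variance $1/(k+\sigma^{-2})$. Hence the conditional moments satisfy, for odd $k$,
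$$|\mathbb E\,\phi(x_t)^k|\le\exp\Big(-\frac{\omega^2}{2(k+\sigma^{-2})}\Big)\le\exp\Big(-\omega+\frac{k+\sigma^{-2}}2\Big).$$

Expand the conditional density of $x_{t+1}$ by (3). The even terms agree under $f_+$ and $f_-$, so the two densities differ in norm by at most
$$2\sum_{k\text{ odd}}\frac{|\mathbb E\,\phi(x_t)^k|}{\sqrt{k!}}\le Ce^{-\omega}=CN^{-2}.$$
Later outputs depend on the past only through $x_{t+1}$. Exchanging the transitions one at a time therefore changes the law of the data by at most $C/N$. ∎
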